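\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,float,cite}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\allowdisplaybreaks

\begin{document}

\title{Concurrent learning under white measurement noise: exact parameter
convergence and a sharp excitation threshold for delayed feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A concurrent learning (CL) estimator is designed for linearly parameterized,
locally Lipschitz, control-affine systems whose state is measured in
continuous time through nonvanishing white noise. The integrated noise is a
martingale of bounded intensity and unknown distribution, and the state and
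the input obey deterministic bounds. If the minimum eigenvalue of the
excitation Gramian grows linearly, as it does under classical persistent
excitation, then the estimates converge almost surely to the true parameters
for \textit{any} causal feedback. If, in addition, the bounds are known and
the noise reaches the plant only after a positive delay, then the error is
$O(\log\log t/\log t)$, and convergence requires only that the eigenvalue is
not $O(t(\log\log t/\log t)^{2})$. An explicit system shows that no estimator
improves this rate or this growth condition over the whole class, even for
Gaussian noise and open-loop inputs.
\end{abstract}

\section{Introduction}

Model-based controllers depend on parameters that often have to be learned
while the plant operates. The sensor that supplies the data for learning also
supplies the argument of the nonlinear regressor and closes the feedback loop.
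Sensor noise therefore enters both sides of the regression and is correlated
with the state. The resulting bias does not, in general, average out over time.

Concurrent learning (CL) uses recorded data to obtain parameter convergence
(cf. \cite{CJ}). In \cite[Theorem 1]{KRCD}, a state-derivative observer is
combined with purging of the history stack, and the estimation errors are shown
to vanish if the stack can be refilled indefinitely. That theorem requires
exact state measurements, and \cite{KRCD} leaves the analysis of measurement
noise as an open problem. For exact measurements, integral CL \cite{PKD} and
the hybrid estimator in \cite{JSS} have since achieved exponential and
finite-time convergence, respectively, under finite excitation.

The guarantees available under noise are weaker. In \cite{MCJ} and \cite{JSS},
the error is confined to a set whose size depends on the noise. The set can be
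made arbitrarily small by the methods in \cite{GL}, provided the regressor is
stationary and enough of its entries are independent of the perturbation.
Bias corrections and instrumental variables for nonlinear systems are developed
in \cite{KL1,KL2}. The error bound in \cite{KL2} vanishes when the sampling
period tends to zero at a fixed variance per sample, that is, when the noise
intensity tends to zero. Consistency at a fixed noise level is established in
results such as \cite{DST,MMNP}, which rely on stationarity and on a model for
the noise distribution. Neither is available in a general feedback loop.

In this paper, the parameter convergence in \cite[Theorem 1]{KRCD} is extended
to continuous measurements with white noise of fixed intensity and unknown
distribution. The dynamics are those of \cite{KRCD}, with a bounded state and
a bounded input. No stationarity, probing signal, or external instrument is
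assumed. Theorem \ref{thm:PE} gives almost sure convergence for any causal
feedback when the excitation Gramian grows linearly. Without noise, the
estimator can also inherit the convergence of any of the earlier methods. For
known bounds and a positive delay in the loop, Theorem \ref{thm:rate} gives a
convergence rate and a weaker growth condition, and Theorem \ref{thm:lower}
shows that both are optimal over the class. Two features of
\cite[Theorem 1]{KRCD} are not carried over to noisy measurements: excitation
can no longer be arbitrarily rare, and the state estimation error need not
vanish. Theorem \ref{thm:lower} shows that no estimator can retain either one.

Several of the tools are borrowed. Unbiased estimation of a polynomial
approximant, and lower bounds by moment matching, are due to work on nonsmooth
functionals \cite{LNS,CL}; the order $\log\log t/\log t$ also arises in
\cite{CL}. Products of repeated measurements are used for polynomial
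errors-in-variables models in \cite{HNIP}, and instruments are generated by
sample splitting in \cite{KL2}. Trajectories are coded by symbols in the manner
of \cite{AA}, and the obstruction to state estimation is the one identified in
\cite{Lalley}. The contributions are a history stack that removes the bias
created by feedback, the resulting convergence theory, and a deterministic
plant that reproduces the hard statistical instances along a single trajectory.

\section{System dynamics}

Consider the system
\begin{equation}
\dot{x}=f_{1}(x)+g(x)u+Y(x)\theta,\qquad
y(t)=\int_{0}^{t}x(\tau)\,d\tau+w(t),\label{eq:sys}
\end{equation}
where $x\in\R^{n}$, $u\in\R^{m}$, and the unknown constant $\theta\in\R^{P}$
satisfies $\|\theta\|\leq\overline{\theta}$ for a known $\overline{\theta}$.
Only $y$ and $u$ are available. Formally, the sensor reads $\dot{y}=x+\dot{w}$.
The function $F\triangleq[f_{1}\;g\;Y]$ is known, and its derivatives of order
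$\beta-1$ are locally Lipschitz for some integer $\beta\geq1$. The case
$\beta=1$ is the locally Lipschitz class studied in \cite{KRCD}.

\begin{asm}\label{as:main}
The signals $x$ and $u$ are progressively measurable with respect to a
filtration $(\F_{t})$. For some positive constants $\overline{x}$ and
$\overline{u}$, $x(t)\in\mathcal{X}\triangleq[-\overline{x},\overline{x}]^{n}$
and $\|u(t)\|\leq\overline{u}$ for all $t$. The noise $w$ is an
$(\F_{t})$-martingale with $w(0)=0$ and, for some constant $\sigma\geq0$,
\[
\E\left[\|w(t)-w(\tau)\|^{2}\mid\F_{\tau}\right]\leq\sigma^{2}(t-\tau),
\qquad t\geq\tau\geq0.
\]
\end{asm}

The noise may be non-Gaussian, time-varying, and state-dependent, and $\sigma$
is unknown. The input may depend on the entire past of $y$, including through
the parameter estimates. Assumption \ref{as:main} implies
$\|\dot{x}\|\leq\overline{v}$ for some constant $\overline{v}$. The next
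assumption is not used in Theorem \ref{thm:PE}.

\begin{asm}\label{as:delay}
The bounds $\overline{x}$ and $\overline{u}$ are known. There is a constant
$d>0$, possibly unknown, such that for every $t\geq0$ the restriction of
$(x,u)$ to $[0,t+d]$ is $\F_{t}$-measurable.\footnote{This holds if the noisy
measurement acts on the input with latency at least $d$. It also holds if
$(x,u)$ is independent of the noise, as in the simulations of \cite{KRCD},
since $(x,u)$ can then be included in $\F_{0}$.}
\end{asm}

Excitation is measured along the true trajectory by
\[
G(t)\triangleq\int_{0}^{t}Y^{T}(x(\tau))Y(x(\tau))\,d\tau,\qquad
\lambda(t)\triangleq\lambda_{\min}\{G(t)\}.
\]
Classical persistent excitation (PE) implies
$\liminf_{t\to\infty}\lambda(t)/t>0$. Rates are expressed through the
decreasing function
\[
\epsilon(t)\triangleq\frac{\log\log(t+16)}{\log(t+16)},\qquad t\geq0.
\]

\section{CL-based estimation from noisy measurements}

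A history stack is recorded over $M$ consecutive deterministic windows
$[t_{j-1},t_{j}]$ of lengths $h_{j}\leq1$. Its entries are
\begin{equation}
\hat{x}_{j}\triangleq\frac{y(t_{j})-y(t_{j-1})}{h_{j}}=m_{j}+\nu_{j},
\label{eq:entry}
\end{equation}
where $m_{j}$ is the average of $x$ over the window and
$\E[\nu_{j}\mid\F_{t_{j-1}}]=0$. Short windows make $m_{j}$ accurate and
$\nu_{j}$ large. With $\pi_{j}\triangleq\prod_{i\leq j}(1+\|\hat{x}_{i}\|)$,
successive conditioning gives
\begin{equation}
\E\left[\pi_{j}^{2}\mid\F_{t_{0}}\right]\leq\frac{C_{0}^{j}}{h_{1}\cdots h_{j}},
\qquad C_{0}\triangleq3(1+n\overline{x}^{2}+\sigma^{2}).\label{eq:pi}
\end{equation}

To keep the noise from being rectified, every quantity computed from a stack
is made affine in each entry. A matrix polynomial $p$ on $\R^{n}$ of total
degree at most $q$ has a unique polar form $p^{*}(z_{1},\dots,z_{q})$, which is
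symmetric, is affine in each argument, and satisfies $p^{*}(z,\dots,z)=p(z)$
\cite{Ramshaw}. By Taylor's formula and uniqueness, for any $a\in\R^{n}$,
\begin{equation}
p^{*}(z_{1},\dots,z_{q})=\sum_{S\subseteq\{1,\dots,q\}}\frac{(q-|S|)!}{q!}
D^{|S|}p(a)\left[(z_{j}-a)_{j\in S}\right].\label{eq:polar}
\end{equation}

A \textit{design} consists of polynomial approximations $\mathsf{Y}$ of $Y$ and
$\mathsf{F}$ of $F$, of degrees at most $q\geq1$ and $q'\geq1$, and of
$M=q+2+q'$ window lengths with $h_{q+1}=h_{q+2}=h$. The first $q$ entries
generate an instrument, the next two a state-derivative estimate, and the last
$q'$ an estimate of the model:
\[
\hat{Z}\triangleq\mathsf{Y}^{*}(\hat{x}_{1},\dots,\hat{x}_{q}),\qquad
\dot{\hat{x}}\triangleq\frac{\hat{x}_{q+2}-\hat{x}_{q+1}}{h},\qquad
\hat{F}=[\hat{f}_{1}\;\hat{g}\;\hat{Y}]\triangleq
\mathsf{F}^{*}(\hat{x}_{q+3},\dots,\hat{x}_{M}).
\]
Let $\kappa(\tau)\triangleq h^{-2}\max\{0,h-|\tau-t_{q+1}|\}$, which integrates
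to one, and let $\hat{u}\triangleq\int\kappa u\,d\tau$. From (\ref{eq:entry}),
\begin{equation}
\dot{\hat{x}}=\int\kappa\dot{x}\,d\tau+\frac{\nu_{q+2}-\nu_{q+1}}{h}.
\label{eq:der}
\end{equation}
The stack is summarized by
\begin{equation}
\hat{A}\triangleq\hat{Z}^{T}\hat{Y},\qquad
\hat{b}\triangleq\hat{Z}^{T}\left(\dot{\hat{x}}-\hat{f}_{1}-\hat{g}\hat{u}\right).
\label{eq:Ab}
\end{equation}
Both are bounded by a multiple of $\pi_{M}$ that depends only on the design and
on $\overline{u}$; hence, both have finite second moments.

For $s=1,2,\dots$, the interval $[s-1,s]$ is divided into $N_{s}$ equal
\textit{slots}, and one stack is recorded from the start of each slot. Given
tolerances $\delta_{s}>0$, define
\begin{equation}
A_{s}\triangleq\sum_{l=1}^{s}\frac{1}{N_{l}}\sum\frac{\hat{A}+\hat{A}^{T}}{2},\quad
b_{s}\triangleq\sum_{l=1}^{s}\frac{1}{N_{l}}\sum\hat{b},\quad
\rho_{s}\triangleq\sum_{l=1}^{s}\delta_{l}^{2},\quad
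B_{s}\triangleq A_{s}+\rho_{s}I,\label{eq:sums}
\end{equation}
where the inner sums run over the slots of $[l-1,l]$. Write
$\|v\|_{B}^{2}\triangleq v^{T}Bv$. If $B_{s}$ is positive definite, let
\[
\Theta_{s}\triangleq\left\{\vartheta\in\R^{P}\mid
\|B_{s}\vartheta-b_{s}\|_{B_{s}^{-1}}\leq2(1+\overline{\theta})\sqrt{\rho_{s}}\right\},
\]
and otherwise let $\Theta_{s}\triangleq\R^{P}$. The update law is
\begin{equation}
\hat{\theta}(t)=\operatorname*{arg\,min}_{\vartheta\in\Theta_{s}}
\|\vartheta-\theta_{s}^{\circ}\|,\qquad t\in[s,s+1),\label{eq:update}
\end{equation}
with $\hat{\theta}$ an arbitrary constant on $[0,1)$. The \textit{guess}
$\theta_{s}^{\circ}$ may be the output of any other estimator. The choice
$\theta_{s}^{\circ}=\hat{\theta}(s-1)$ is called the \textit{recursive guess}.
The parameter estimation error is $\tilde{\theta}\triangleq\theta-\hat{\theta}$.

\section{Algorithm to record the history stack}

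\subsection{Purging of history stacks}

A single stack has a small bias and a large variance. Each stack is therefore
added to the running sums before it is purged, as described in Algorithm
\ref{alg:main}. The polynomial degrees, and with them the size of the stack,
increase slowly enough for the variance to be averaged out.

\begin{algorithm}
For $s=1,2,\dots$:
\begin{enumerate}
\item Select the design with index $k_{s}$, the number of slots $N_{s}$, and
the tolerance $\delta_{s}$.
\item In each slot of $[s-1,s]$, record the entries (\ref{eq:entry}) and
$\hat{u}$, add (\ref{eq:Ab}) to the sums (\ref{eq:sums}), and purge the stack.
\item At time $s$, update $\hat{\theta}$ using (\ref{eq:update}).
\end{enumerate}
\caption{\label{alg:main}History stack accumulation and purging}
\end{algorithm}

\subsection{Selection of the recording windows}

Instantaneous feedback lets the state react to the noise within a stack. The
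\textit{graded schedule} suppresses this effect by using windows of widely
separated lengths. Its $k$th design is built in three steps, using the
subsequent Lemma \ref{lem:graded}.
\begin{enumerate}
\item Select $\mathsf{Y}$ within $1/k$ of $Y$ on $[-k,k]^{n}$. Take the first
$q$ lengths from Lemma \ref{lem:graded} with $p=\mathsf{Y}^{T}$, $H=Y$, and
$\eta=1/(4k)$.
\item Using (\ref{eq:pi}), select $L\geq1$ such that
$\E[\|\hat{Z}\|\mid\F_{t_{0}}]\leq L$ whenever $\overline{x},\sigma\leq k$.
Set $h=1/(4kL)$.
\item Select $\mathsf{F}$ within $h$ of $F$ on $[-k,k]^{n}$. Take the last $q'$
lengths from Lemma \ref{lem:graded} with $p=\mathsf{F}$, $H=I$, and $\eta=h$.
\end{enumerate}
The total length is at most $1/k$. By (\ref{eq:pi}), there is a finite $V_{k}$
such that $\E[\|\hat{A}\|^{2}+\|\hat{b}\|^{2}]\leq V_{k}$ whenever
$\overline{x},\overline{u},\sigma\leq k$. Let $k_{s}$ be the largest
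$k\leq s^{1/4}$ with $V_{k}\leq s^{1/2}$, or $k_{s}=1$ if there is none. Set
$N_{s}=k_{s}$ and $\delta_{s}=k_{s}^{-1/4}$. Then $k_{s}\to\infty$, and the
schedule depends only on $F$.

Under Assumption \ref{as:delay}, equal windows suffice. By Jackson's theorem
\cite[Ch.~5]{Timan}, there are $J>0$ and polynomials $\mathsf{F}_{k}$ of total
degree at most $k$ such that
$\sup_{\mathcal{X}}\|F-\mathsf{F}_{k}\|\leq Jk^{-\beta}$ for all $k\geq1$.
The \textit{uniform schedule} uses
\begin{equation}
k_{s}=\left\lceil\frac{1}{(10\beta+40)\epsilon(s)}\right\rceil,\qquad
N_{s}=k_{s}^{2\beta+3},\qquad
\delta_{s}=J(1+\overline{u}+\overline{\theta})k_{s}^{-\beta},\label{eq:uniform}
\end{equation}
together with $q=q'=k_{s}$, $\mathsf{F}=\mathsf{F}_{k_{s}}$, $\mathsf{Y}$ equal
to the last $P$ columns of $\mathsf{F}$, and $h_{j}=1/(MN_{s})$ for all $j$.

\section{Analysis}

In this section, $C$ denotes a constant that may change from line to line.
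The constant $C$ and the bounds expressed by $O(\cdot)$ and $o(\cdot)$ are
deterministic. They depend only on $F$, the schedule, $\overline{\theta}$, and
the constants in the assumptions in force.

\subsection{Asymptotic convergence with persistent excitation}

The argument has three parts. Part 1 bounds the parameter error in terms of the
bias and the variance of one stack. Part 2 shows that graded windows make the
bias small for any feedback. Part 3 combines the two.

\subsubsection*{Part 1: A bound on the parameter estimation error}

\begin{lem}\label{lem:error}
Let Assumption \ref{as:main} hold, and let $\liminf_{s}s^{1/10}\delta_{s}>0$.
Suppose there is a constant $s_{0}$ such that, for $s\geq s_{0}$, every slot
$[t_{0},t_{0}+1/N_{s}]$ of $[s-1,s]$ admits random $Z\in\R^{n\times P}$ and
$e\in\R^{n}$ with
\begin{gather}
\|e\|\leq\delta_{s},\qquad\|Y(x(t))-Z\|\leq C\delta_{s}\ \text{on the slot},
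\label{eq:H1}\\
\left\|\E[\hat{A}\mid\F_{t_{0}}]-Z^{T}Z\right\|+
\left\|\E[\hat{b}\mid\F_{t_{0}}]-Z^{T}(Z\theta+e)\right\|=o(\delta_{s}^{2}),
\label{eq:H2}\\
\E\left[\|\hat{A}\|^{2}+\|\hat{b}\|^{2}\right]\leq Cs^{1/2}.\label{eq:H3}
\end{gather}
Then, almost surely, for all sufficiently large $t$ and $s=\lfloor t\rfloor$,
\begin{equation}
\|\tilde{\theta}(t)\|\leq\|\theta-\theta_{s}^{\circ}\|,\qquad
\tilde{\theta}^{T}(t)G(t)\tilde{\theta}(t)\leq C\rho_{s}.\label{eq:master}
\end{equation}
At each fixed $t\geq1$, (\ref{eq:master}) holds with probability at least
$1-Ct^{-1/10}$.
\end{lem}

\begin{IEEEproof}
Set $Z=0$ and $e=0$ for $s<s_{0}$. Let $\overline{A}_{s}$ and
$\overline{e}_{s}$ be the sums of $Z^{T}Z$ and $Z^{T}e$, weighted as in
(\ref{eq:sums}), and let
\[
\Delta_{s}\triangleq\|A_{s}-\overline{A}_{s}\|+
\|b_{s}-\overline{A}_{s}\theta-\overline{e}_{s}\|.
\]
The hypothesis on $\delta_{s}$ gives $\rho_{s}\geq s^{4/5}/C$. For $l\geq s_{0}$,
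let $D_{l}$ be the average over the slots of $[l-1,l]$ of
$(\hat{A},\hat{b})-\E[(\hat{A},\hat{b})\mid\F_{t_{0}}]$, viewed as a Euclidean
vector. Then $D_{l}$ is $\F_{l}$-measurable, $\E[D_{l}\mid\F_{l-1}]=0$, and
$\E\|D_{l}\|^{2}\leq Cl^{1/2}$. By (\ref{eq:H2}),
\[
\Delta_{s}\leq\Delta_{s_{0}-1}+2\Bigl\|\sum_{l=s_{0}}^{s}D_{l}\Bigr\|+o(\rho_{s}),
\qquad\E\Delta_{s_{0}-1}^{2}\leq C.
\]
Since $\sum_{l}l^{1/2}l^{-8/5}<\infty$, the series $\sum_{l}l^{-4/5}D_{l}$
converges almost surely, and Kronecker's lemma yields $\Delta_{s}/\rho_{s}\to0$
almost surely. Since $\E\|\sum_{l=s_{0}}^{s}D_{l}\|^{2}\leq Cs^{3/2}$,
Chebyshev's inequality yields $\Pr\{\Delta_{s}>\rho_{s}/4\}\leq Cs^{-1/10}$.
It remains to derive (\ref{eq:master}) from $\Delta_{s}\leq\rho_{s}/4$.

In that case $B_{s}\succeq\overline{A}_{s}+\frac{3}{4}\rho_{s}I$. For any
$v\in\R^{P}$, the Cauchy--Schwarz inequality and (\ref{eq:H1}) give
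$|v^{T}\overline{e}_{s}|\leq\sqrt{\rho_{s}}\|v\|_{B_{s}}$. Moreover,
$\|B_{s}\theta-b_{s}+\overline{e}_{s}\|\leq(5\overline{\theta}+1)\rho_{s}/4$.
Hence,
\[
|v^{T}(B_{s}\theta-b_{s})|\leq
\left(1+\frac{5\overline{\theta}+1}{2\sqrt{3}}\right)\sqrt{\rho_{s}}\|v\|_{B_{s}}
\leq2(1+\overline{\theta})\sqrt{\rho_{s}}\|v\|_{B_{s}},
\]
so that $\theta\in\Theta_{s}$. Projection onto a closed convex set that contains
$\theta$ does not increase the distance to $\theta$, which proves the first
inequality. Since $\theta$ and $\hat{\theta}(t)$ both lie in $\Theta_{s}$,
$\|\tilde{\theta}(t)\|_{B_{s}}\leq4(1+\overline{\theta})\sqrt{\rho_{s}}$.
Finally, integration of
$\|Y(x)v\|^{2}\leq2\|Zv\|^{2}+C\delta_{l}^{2}\|v\|^{2}$ over the slots gives
\[
G(s+1)\preceq2\overline{A}_{s}+C\rho_{s}I\preceq CB_{s},
\]
where the bounded contributions of $[0,s_{0}]$ and $[s,s+1]$ are absorbed in
$C\rho_{s}I$. The second inequality follows.
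\end{IEEEproof}

\subsubsection*{Part 2: Removal of the bias caused by feedback}

\begin{lem}\label{lem:graded}
Let $k\geq1$ and $\eta\in(0,1]$. Let $p$ be a matrix polynomial of degree at
most $q$, and let $H$ be a locally Lipschitz matrix function of compatible
size. There are lengths $h_{1},\dots,h_{q}>0$ with sum at most $\eta$,
depending only on $(k,\eta,p,q,H)$, with the following property. If Assumption
\ref{as:main} holds with $\overline{x},\overline{v},\sigma\leq k$, then for
consecutive windows of these lengths that start at any time $t_{0}$,
\[
\left\|\E\left[p^{*}(\hat{x}_{1},\dots,\hat{x}_{q})H(x(t_{q}))\mid\F_{t_{0}}\right]
-p(x(t_{0}))H(x(t_{0}))\right\|\leq\eta.
\]
\end{lem}

\begin{IEEEproof}
Let $K$ denote constants that depend only on $(k,p,q,H)$. Write
$x_{j}\triangleq x(t_{j})$ and
\[
Q_{j}(z,a)\triangleq p^{*}(\hat{x}_{1},\dots,\hat{x}_{j-1},z,a,\dots,a)H(a).
\]
Since $Q_{j}(\hat{x}_{j},x_{j})=Q_{j+1}(x_{j},x_{j})$ for $j<q$,
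\begin{equation}
p^{*}(\hat{x}_{1},\dots,\hat{x}_{q})H(x_{q})-p(x_{0})H(x_{0})=
\sum_{j=1}^{q}\bigl(Q_{j}(\hat{x}_{j},x_{j})-Q_{j}(x_{j-1},x_{j-1})\bigr).
\label{eq:tele}
\end{equation}
The map $Q_{j}(\hat{x}_{j},\cdot)$ has Lipschitz constant at most $K\pi_{j}$ on
$[-k,k]^{n}$; hence,
\[
\|Q_{j}(\hat{x}_{j},x_{j})-Q_{j}(\hat{x}_{j},x_{j-1})\|\leq K\pi_{j}h_{j}.
\]
The map $Q_{j}(\cdot,x_{j-1})$ is affine and $\F_{t_{j-1}}$-measurable, with
slope at most $K\pi_{j-1}$, and
$\|\E[\hat{x}_{j}\mid\F_{t_{j-1}}]-x_{j-1}\|\leq kh_{j}$. Hence,
\[
\left\|\E\left[Q_{j}(\hat{x}_{j},x_{j-1})-Q_{j}(x_{j-1},x_{j-1})
\mid\F_{t_{j-1}}\right]\right\|\leq K\pi_{j-1}h_{j}.
\]
By (\ref{eq:pi}), the conditional expectation given $\F_{t_{0}}$ of the $j$th
term in (\ref{eq:tele}) has norm at most
$K\left(h_{j}/(h_{1}\cdots h_{j-1})\right)^{1/2}$. Select $h_{1},h_{2},\dots$
in this order so that both this bound and $h_{j}$ are at most $\eta/q$.
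\end{IEEEproof}

\subsubsection*{Part 3: Convergence to the true parameters}

\begin{thm}\label{thm:PE}
Let $F$ be locally Lipschitz, let Assumption \ref{as:main} hold, and let
Algorithm \ref{alg:main} be run with the graded schedule. Then, almost surely,
$\tilde{\theta}^{T}(t)G(t)\tilde{\theta}(t)/t\to0$, and
$\|\tilde{\theta}(t)\|\leq\|\theta-\theta_{\lfloor t\rfloor}^{\circ}\|$ for all
sufficiently large $t$. In particular, $\tilde{\theta}(t)\to0$ almost surely on
the event
\[
\Bigl\{\liminf_{t\to\infty}\lambda(t)/t>0\Bigr\}\cup
\left\{\theta_{s}^{\circ}\to\theta\right\}.
\]
With the recursive guess, $\limsup_{t\to\infty}\lambda(t)/t>0$ suffices.
\end{thm}

\begin{IEEEproof}
Let $s$ be large enough that
$k=k_{s}\geq\max\{2,\overline{x},\overline{u},\overline{v},\sigma\}$, and
consider a slot of $[s-1,s]$. Lemma \ref{lem:graded}, applied to the last $q'$
windows, and the Lipschitz continuity of $F$ on $\mathcal{X}$ give
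\[
\E[\hat{F}\mid\F_{t_{q+2}}]=F(x(t_{q}))+O(h).
\]
By (\ref{eq:sys}),
\[
\int\kappa\dot{x}\,d\tau=f_{1}(x(t_{q}))+g(x(t_{q}))\hat{u}+Y(x(t_{q}))\theta+O(h).
\]
The vector $\hat{u}$ is bounded and $\F_{t_{q+2}}$-measurable, and the noise
term in (\ref{eq:der}) has zero mean given $\F_{t_{q}}$. Conditioning first on
$\F_{t_{q+2}}$ and then on $\F_{t_{q}}$ therefore yields
\[
\E[\hat{Y}\mid\F_{t_{q}}]=Y(x(t_{q}))+O(h),\qquad
\E[\dot{\hat{x}}-\hat{f}_{1}-\hat{g}\hat{u}\mid\F_{t_{q}}]=Y(x(t_{q}))\theta+O(h).
\]
Multiply by the $\F_{t_{q}}$-measurable matrix $\hat{Z}^{T}$ and condition on
$\F_{t_{0}}$. The remainders become $O(Lh)=O(1/k)$. With $Z=Y(x(t_{0}))$, Lemma
\ref{lem:graded} applied to the first $q$ windows gives
$\E[\hat{Z}^{T}Y(x(t_{q}))\mid\F_{t_{0}}]=Z^{T}Z+O(1/k)$. Since
$1/k=o(\delta_{s}^{2})$, (\ref{eq:H2}) holds with $e=0$. The slot has length
$1/k\leq\delta_{s}$, which gives (\ref{eq:H1}). The definition of $k_{s}$ gives
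(\ref{eq:H3}) and $\delta_{s}\geq s^{-1/16}$.

Hence, Lemma \ref{lem:error} applies, and $\rho_{s}=o(s)$ because
$\delta_{s}\to0$. The claims for a general guess follow from (\ref{eq:master}).
With the recursive guess, $\|\tilde{\theta}\|$ is eventually nonincreasing, so
convergence along a sequence of times implies convergence.
\end{IEEEproof}

If $w=0$, then $x=\dot{y}$ is available, and the guess can be generated by the
estimator in \cite{KRCD}, \cite{PKD}, or \cite{JSS}. By Theorem \ref{thm:PE},
(\ref{eq:update}) converges whenever that estimator does, and is eventually at
least as accurate. Convergence under finite excitation is thus retained in the
noise-free case.

\subsection{Convergence rate under diminishing excitation}

\begin{thm}\label{thm:rate}
Let the derivatives of $F$ of order $\beta-1$ be locally Lipschitz, let
Assumptions \ref{as:main} and \ref{as:delay} hold, and let Algorithm
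\ref{alg:main} be run with the uniform schedule and the recursive guess. Then,
almost surely, for all sufficiently large $t$,
\begin{equation}
\lambda(t)\|\tilde{\theta}(t)\|^{2}\leq
\int_{0}^{t}\|Y(x(\tau))\tilde{\theta}(t)\|^{2}d\tau\leq
Ct\,\epsilon(t)^{2\beta}.\label{eq:rate}
\end{equation}
At each fixed $t\geq1$, (\ref{eq:rate}) holds with probability at least
$1-Ct^{-1/10}$. In particular, the error is at most of order
$\epsilon(t)^{\beta}$ under PE. Furthermore, $\tilde{\theta}(t)\to0$ almost
surely on the event
\begin{equation}
\limsup_{t\to\infty}\frac{\lambda(t)}{t\,\epsilon(t)^{2\beta}}=\infty.
\label{eq:threshold}
\end{equation}
\end{thm}

\begin{IEEEproof}
Write $k=k_{s}$ and $N=N_{s}$. Markov's inequality states that a scalar
polynomial of degree at most $k$ satisfies
$\sup|p'|\leq(k^{2}/\overline{x})\sup|p|$ on $[-\overline{x},\overline{x}]$
\cite[Ch.~4]{Timan}. The polynomials $\mathsf{F}_{k}$ are uniformly bounded on
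$\mathcal{X}$. Applying the inequality one coordinate at a time gives
$\|D^{r}\mathsf{F}(a)\|\leq C(Ck^{2})^{r}$ for $a\in\mathcal{X}$ and $r\geq0$.
In (\ref{eq:polar}), the coefficients of the sets of size $r$ add up to $1/r!$.
Hence, for $a\in\mathcal{X}$,
\begin{equation}
\|\mathsf{F}^{*}(z_{1},\dots,z_{k})-\mathsf{F}(a)\|\leq
C\left(\exp\bigl(Ck^{2}\max_{j}\|z_{j}-a\|\bigr)-1\right).\label{eq:near}
\end{equation}
Taking $a=0$ in (\ref{eq:polar}) and bounding each coefficient by one gives
\begin{equation}
\|\mathsf{F}^{*}(z_{1},\dots,z_{k})\|\leq C\prod_{j=1}^{k}(1+Ck^{2}\|z_{j}\|).
\label{eq:far}
\end{equation}
The same bounds hold for $\mathsf{Y}$.

Let $s$ be large enough that $1/N\leq d$, and consider a slot of $[s-1,s]$. By
Assumption \ref{as:delay}, $\hat{u}$ and $m_{1},\dots,m_{M}$ are
$\F_{t_{0}}$-measurable. The expressions (\ref{eq:Ab}) are affine in each
$\hat{x}_{j}$. Conditioning successively on $\F_{t_{M-1}},\dots,\F_{t_{0}}$
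therefore replaces every $\hat{x}_{j}$ by $m_{j}$, without error. Let
\[
a=x(t_{0}),\qquad Z=\mathsf{Y}(a),\qquad
v=[1\;\hat{u}^{T}\;\theta^{T}]^{T},\qquad e=(F(a)-\mathsf{F}(a))v.
\]
Then (\ref{eq:H1}) holds by (\ref{eq:uniform}). Moreover,
$\|m_{j}-a\|\leq\overline{v}/N$ and
$(m_{k+2}-m_{k+1})/h=\int\kappa\dot{x}\,d\tau=F(a)v+O(1/N)$. By (\ref{eq:near}),
\[
\E[\hat{A}\mid\F_{t_{0}}]=Z^{T}Z+O(k^{2}/N),\qquad
\E[\hat{b}\mid\F_{t_{0}}]=Z^{T}(Z\theta+e)+O(k^{2}/N).
\]
Since $k^{2}/N=k^{-2\beta-1}=o(\delta_{s}^{2})$, (\ref{eq:H2}) holds.

By (\ref{eq:far}), $\|\hat{A}\|+\|\hat{b}\|\leq Ch^{-1}(Ck^{2})^{2k}\pi_{M}$,
where $M=2k+2$ and $h^{-1}\leq4k^{2\beta+4}$. Using (\ref{eq:pi}) and
$k\log k=(1+o(1))\log s/(10\beta+40)$,
\[
\E\left[\|\hat{A}\|^{2}+\|\hat{b}\|^{2}\right]\leq
\exp\bigl((4\beta+16)k\log k+Ck\bigr)=s^{2/5+o(1)},
\]
which gives (\ref{eq:H3}). Since $\delta_{s}$ decays only logarithmically, Lemma
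\ref{lem:error} applies. Splitting the sum at $\sqrt{s}$,
\[
\rho_{s}\leq C\sum_{l\leq s}\epsilon(l)^{2\beta}\leq
C\left(\sqrt{s}+s\,\epsilon(\sqrt{s})^{2\beta}\right)\leq Cs\,\epsilon(s)^{2\beta},
\]
and (\ref{eq:rate}) follows. On the event (\ref{eq:threshold}), $\tilde{\theta}$
tends to zero along a sequence of times. Since $\|\tilde{\theta}\|$ is
eventually nonincreasing by (\ref{eq:master}), $\tilde{\theta}(t)\to0$.
\end{IEEEproof}

The designer need not know whether a delay is present. If the estimate of
Theorem \ref{thm:rate} is used as the guess in Theorem \ref{thm:PE}, the result
converges under PE for any causal feedback. Whenever Assumption \ref{as:delay}
holds, it also has the almost sure bound on $\|\tilde{\theta}\|$ in
(\ref{eq:rate}) and converges under (\ref{eq:threshold}).

\section{Impossibility results}

In this section, $w=\sigma_{0}W$, where $W$ is a standard Brownian motion. An
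estimator is any measurable, possibly randomized, function of the past of $y$.
It may depend on $\sigma_{0}$ and on the entire input. An \textit{instance} is
a pair $(\theta,x(0))$ with $|\theta|\leq1$ whose trajectory under the given
input remains in $[-2,2]^{n}$. All inputs are deterministic with entries in
$[-1,1]$, so Assumptions \ref{as:main} and \ref{as:delay} hold.

\begin{thm}\label{thm:lower}
For every integer $\beta\geq1$ there is a system (\ref{eq:sys}) with $n=6$,
$P=1$, and locally Lipschitz derivatives of $F$ of order $\beta-1$, such that
the following hold for every $\sigma_{0}>0$.
\begin{enumerate}
\item[(a)] For all sufficiently large $T$ and every $\ell_{0}\in(0,1]$, there
is an input for which every estimator has an instance with
$Y^{T}Y\equiv\ell_{0}^{2}$ and
\[
\Pr\left\{|\tilde{\theta}(T)|\geq
\min\left\{1,\ell_{0}^{-1}(\epsilon(T)/128)^{\beta}\right\}\right\}\geq1/3.
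\]
\item[(b)] For every $c>0$, there is an input for which every estimator fails
to converge in probability on some instance that satisfies
$\lambda(t)\geq ct\,\epsilon(t)^{2\beta}$ for all large $t$.
\item[(c)] There is an input for which every estimator fails to converge in
probability on some instance that satisfies $Y^{T}Y\geq1/4$ on infinitely many
disjoint unit intervals.
\item[(d)] There is an input for which the error of every state estimator fails
to vanish in probability on some instance with $\theta=0$ and $Y^{T}Y\equiv1$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
\textit{Step 1: The system.} Let $\psi,\phi:\R\to[-1,1]$ be smooth and periodic,
with $\psi(j+v)=v$ and $\phi(j+v)=(-1)^{j}$ for $j\in\mathbb{Z}$ and
$|v|\leq1/4$. Let $\chi:\R\to[0,1]$ be smooth and supported in $[3/4,5/4]$,
with $\chi(1)=1$. Define
\[
\Psi(a,\zeta)\triangleq\sum_{k=2,4,8,\dots}k^{-\beta}\chi(k\zeta)\psi(ka),\qquad
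\Phi(a,\zeta)\triangleq\sum_{k=2,4,8,\dots}k^{-\beta}\chi(k\zeta)\phi(ka).
\]
The terms have disjoint supports, and their derivatives of order $r$ are
$O(k^{r-\beta})$. Hence, the series converge in $C^{\beta-1}$, and their
derivatives of order $\beta-1$ are Lipschitz. The state is
$x=(a_{0},a_{1},\zeta_{0},\zeta_{1},\ell,\omega)$, with dynamics
\begin{align*}
\dot{a}_{j}&=u_{1j}a_{j}+u_{2j}\Psi(a_{1-j},\zeta_{1-j}),&
\dot{\zeta}_{j}&=u_{3j},\qquad j\in\{0,1\},\\
\dot{\omega}&=-\omega+\ell\theta-\textstyle\sum_{j}u_{4j}\Phi(a_{j},\zeta_{j}),&
\dot{\ell}&=u_{5}+u_{6}(a_{0}-\ell).
\end{align*}
Thus $Y^{T}Y=\ell^{2}$. Throughout, $\omega(0)=0$, and inputs that are not
specified are zero.

\textit{Step 2: Coding of trajectories.} Let $k_{0}=k_{1},k_{2},\dots$ be powers
of two, at least $2$, with $k_{i+1}\in\{k_{i},2k_{i}\}$. Given \textit{symbols}
$\xi_{i}\in\{0,1/k_{i},\dots,1\}$, consider the equations
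\begin{equation}
z_{0}=0,\qquad z_{i}=\xi_{i}+\frac{z_{i+1}-z_{i-1}}{16k_{i}},\quad i\geq1.
\label{eq:code}
\end{equation}
The tridiagonal operator on the right has norm at most $1/16$ on bounded
sequences. Its Neumann series gives a solution that is linear in the symbols
and satisfies
\begin{equation}
|z_{i}|\leq\tfrac{16}{15},\qquad k_{i}|z_{i}-\xi_{i}|\leq\tfrac{2}{15},\qquad
|\partial z_{l}/\partial\xi_{i}|\leq\tfrac{16}{15}16^{-|l-i|}.\label{eq:z}
\end{equation}
Let $L_{i}\triangleq\log(16k_{i}^{\beta})$. By (\ref{eq:code}) and (\ref{eq:z}),
\begin{equation}
\Psi(z_{i},1/k_{i})=e^{-L_{i}}(z_{i+1}-z_{i-1}),\qquad
\Phi(z_{i},1/k_{i})=(-1)^{k_{i}\xi_{i}}k_{i}^{-\beta}.\label{eq:read}
\end{equation}

Divide time into stages $i=1,2,\dots$ of lengths $2L_{i}+1$, and initialize
$(a_{j},\zeta_{j})=(z_{j},1/k_{j})$ for $j=0,1$. In stage $i$, the pair with
$j\equiv i\pmod2$ is \textit{held} at $(z_{i},1/k_{i})$. The other pair, with
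index $j'$, starts at $(z_{i-1},1/k_{i-1})$. It receives $u_{1j'}=-1$ for a time
$L_{i}$, then $u_{2j'}=1$ and $u_{3j'}=1/k_{i+1}-1/k_{i-1}$ for a unit time, and
then $u_{1j'}=1$ for a time $L_{i}$. By (\ref{eq:read}), $a_{j'}$ passes through
\[
z_{i-1}\;\to\;e^{-L_{i}}z_{i-1}\;\to\;e^{-L_{i}}z_{i+1}\;\to\;z_{i+1},
\]
so the description is valid in every stage by induction. The input does not
depend on the symbols, which enter only through $a_{1}(0)$.

At each time in stage $i$, $a_{j'}$ is a combination of $z_{i-1}$ and $z_{i+1}$
with nonnegative, symbol-independent weights of sum at most one. Hence,
$|a_{0}|,|a_{1}|\leq16/15$, and
\begin{equation}
(a_{0}(t),a_{1}(t))=\sum_{i\geq1}\xi_{i}\alpha_{i}(t),\label{eq:linear}
\end{equation}
where the functions $\alpha_{i}$ do not depend on the symbols. By (\ref{eq:z}),
$\|\alpha_{i}(t)\|\leq C16^{-|l-i|}$ in stage $l$. Since
$L_{l}\leq L_{i}+\beta|l-i|\log2$,
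\begin{equation}
\|\alpha_{i}\|_{\mathcal{L}_{2}}^{2}\leq C\log k_{i},\label{eq:energy}
\end{equation}
where $C$ depends only on $\beta$.

\textit{Step 3: Even and odd symbols are nearly indistinguishable.} Let $k_{i}$,
$i\geq1$, be the least power of two that is at least $16/\epsilon(T+i)$. Since
$\epsilon(t)\leq2\epsilon(t+1)$, this sequence is admissible in Step 2. Draw the
symbols independently, with $k_{i}\xi_{i}$ distributed as
$\mathrm{Binomial}(k_{i},1/2)$ conditioned to be even (law $\mu_{+}$) or odd
(law $\mu_{-}$). Consider the noisy observation of (\ref{eq:linear}) on any
finite horizon.

Fix all the symbols but the $i$th, and write $k=k_{i}$. The integral of
$\alpha_{i}$ against the observation is a sufficient statistic for $\xi_{i}$.
After centering and scaling, it is normal with unit variance and mean
$\gamma k\xi_{i}$, where
$\gamma\leq\|\alpha_{i}\|_{\mathcal{L}_{2}}/(k\sigma_{0})$. If $\varphi$ is the
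standard normal density, its densities under the two laws of $\xi_{i}$ differ by
\[
2^{1-k}\sum_{j=0}^{k}(-1)^{j}\binom{k}{j}\varphi(\cdot-j\gamma).
\]
The sum is a $k$th finite difference, so its $\mathcal{L}_{1}$ norm is at most
$\gamma^{k}\|\varphi^{(k)}\|_{\mathcal{L}_{1}}$. Since the $k$th Hermite
polynomial has Gaussian second moment $k!$,
$\|\varphi^{(k)}\|_{\mathcal{L}_{1}}\leq\sqrt{k!}\leq k^{k/2}$. By
(\ref{eq:energy}), the total variation (TV) distance is at most
\[
\left(\frac{C\log k}{4\sigma_{0}^{2}k}\right)^{k/2}\leq k^{-k/4}\leq(T+i)^{-2}
\]
for all $i$, once $T$ exceeds a constant that depends only on $\beta$ and
$\sigma_{0}$. The last inequality uses $k\geq16/\epsilon(T+i)$ and
$\log k\geq\frac{1}{2}\log\log(T+i+16)$.

By convexity, the bound persists when the other symbols are averaged out. Change
the laws of the symbols one at a time. The contribution to (\ref{eq:linear}) of
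the symbols beyond the $i$th tends to zero uniformly on the finite horizon as
$i\to\infty$, and so does its effect in TV. Hence, on every finite horizon, the
observations under $\mu_{+}$ and $\mu_{-}$ are within TV distance
$\sum_{i\geq1}(T+i)^{-2}\leq1/T$.

\textit{Step 4: Proof of (a) and (b).} Let $\vartheta\in(0,1]$, and use $u_{5}$
to make $\ell$ follow a prescribed $1$-Lipschitz function with values in
$[0,1]$. In stage $i$, apply $u_{4j}=\min\{1,\vartheta\ell k_{i}^{\beta}\}$ for
the held pair. Then $|\omega|\leq2$ at all times. Suppose that
\begin{equation}
\vartheta\ell(\tau)\leq(\epsilon(T+\tau)/64)^{\beta},\qquad\forall\tau\in[0,t].
\label{eq:hide}
\end{equation}
If $\tau$ is in stage $i$, then $i\leq\tau+1$ and
$k_{i}\leq64/\epsilon(T+\tau)$. Hence, $u_{4j}=\vartheta\ell k_{i}^{\beta}$ on
$[0,t]$. By (\ref{eq:read}), $\omega=0$ on $[0,t]$, both for $\theta=\vartheta$
under $\mu_{+}$ and for $\theta=-\vartheta$ under $\mu_{-}$. The states
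$\zeta_{0},\zeta_{1},\ell$ also agree in the two cases. By Step 3, the two laws
of $y$ on $[0,t]$ are within TV distance $1/T$. Since no estimate is at distance
less than $\vartheta$ from both $\vartheta$ and $-\vartheta$,
\begin{equation}
{\textstyle\Pr_{+}}\{|\tilde{\theta}(t)|\geq\vartheta\}+
{\textstyle\Pr_{-}}\{|\tilde{\theta}(t)|\geq\vartheta\}\geq1-1/T,\label{eq:test}
\end{equation}
where $\Pr_{\pm}$ includes the average over the symbols.

For (a), take $\ell\equiv\ell_{0}$, $t=T$, and
$\vartheta=\min\{1,\ell_{0}^{-1}(\epsilon(T)/128)^{\beta}\}$. Since
$\epsilon(2T)\geq\epsilon(T)/2$, (\ref{eq:hide}) holds. For $T>3$, one of the
terms in (\ref{eq:test}) exceeds $1/3$, and so does the error probability of
some instance.

For (b), take $K=\max\{1,\sqrt{2c}\}$, $\ell(\tau)=K\epsilon(T+\tau)^{\beta}$,
and $\vartheta=64^{-\beta}/K$, with $T$ also large enough that $\ell\leq1$ and
$|\dot{\ell}|\leq1$. Then
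$\lambda(t)\geq K^{2}t\,\epsilon(T+t)^{2\beta}\geq ct\,\epsilon(t)^{2\beta}$ for
large $t$, and (\ref{eq:hide}) holds for every $t$. If an estimator converged in
probability on all these instances, both terms in (\ref{eq:test}) would vanish
as $t\to\infty$ by dominated convergence, which is a contradiction.

\textit{Step 5: Proof of (c).} Use the input of Step 2 with $k_{i}\equiv2$,
together with $u_{6}=1$, $\ell(0)=0$, and $\theta=\pm1$. Now $\ell$ and $\omega$
are outputs of stable linear filters driven by $a_{0}$, and both are bounded by
$16/15$. Hence, $(a_{0},a_{1},\ell,\omega)=\sum_{i}\xi_{i}\alpha_{i}^{\theta}$,
where $\alpha_{i}^{\theta}$ decays exponentially away from stage $i$, uniformly
in $i$. On any horizon, the $\mathcal{L}_{2}$ inner products therefore satisfy
$|\langle\alpha_{i}^{\theta},\alpha_{i'}^{\theta}\rangle|\leq Ce^{-|i-i'|/C}$.

Let $I_{1},I_{2},\dots$ be disjoint finite sets of even indices. Independently
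in each set, put $\xi_{i}=1$ at one uniformly chosen index, and let all other
symbols be zero. Given the other sets, the $\chi^{2}$ divergence of the law of
$y$ from the law obtained by erasing the symbol in $I_{r}$ equals
\[
|I_{r}|^{-2}\sum_{i,i'\in I_{r}}
\left(e^{\langle\alpha_{i}^{\theta},\alpha_{i'}^{\theta}\rangle/\sigma_{0}^{2}}-1\right)
\leq\frac{C'}{|I_{r}|},
\]
where $C'$ depends only on $\beta$ and $\sigma_{0}$. The TV distance is at most
the square root of this divergence. Select the sets so that
$\sum_{r}\sqrt{C'/|I_{r}|}\leq1/4$, and erase the symbols one set at a time, as
in Step 3. On every finite horizon, the laws for $\theta=1$ and $\theta=-1$ are
both within $1/4$ of the law for $\xi\equiv0$, which does not depend on
$\theta$. Thus (\ref{eq:test}) holds for every $t$ with $\vartheta=1$ and
right-hand side $1/2$, and convergence fails as in (b). In each of the
infinitely many stages with $\xi_{i}=1$, $a_{0}\geq14/15$ for more than seven
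time units. After the first two of them, $\ell\geq14/15-2e^{-2}>1/2$.

\textit{Step 6: Proof of (d).} Use the input of Step 2 with $k_{i}\equiv2$,
together with $\ell\equiv1$, $\theta=0$, and independent symbols uniform on
$\{0,1\}$. In stage $i$, the held coordinate is within $1/15$ of $\xi_{i}$, so a
state estimate with error below $2/5$ determines $\xi_{i}$. Even if all the
other symbols are revealed, deciding $\xi_{i}$ amounts to testing between two
unit-variance normal laws whose means differ by at most
$\|\alpha_{i}\|_{\mathcal{L}_{2}}/\sigma_{0}$. By (\ref{eq:energy}), the error
probability has a positive lower bound that does not depend on time. The claim
follows by dominated convergence.
\end{IEEEproof}

Part (a) matches (\ref{eq:rate}) up to a constant factor, in both the time and
the level of excitation, whenever $\epsilon(T)^{\beta}\leq\ell_{0}$. In part
(c), the trajectory can refill a history stack infinitely often with a uniformly
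positive minimum eigenvalue, which is the kind of excitation used in
\cite[Theorem 1]{KRCD}. Part (b) and Theorem \ref{thm:rate} together identify
exactly which growth conditions on the Gramian guarantee convergence.

\begin{cor}
Fix $\beta\geq1$ and a function $\Lambda:\R_{\geq0}\to\R_{\geq0}$. The following
are equivalent.
\begin{enumerate}
\item For every system (\ref{eq:sys}) of smoothness $\beta$ and all bounds
$\overline{x},\overline{u},\overline{\theta}$, there is an estimator that
converges almost surely whenever Assumptions \ref{as:main} and \ref{as:delay}
hold and $\lambda(t)\geq\Lambda(t)$ for all large $t$.
\item $\limsup_{t\to\infty}\Lambda(t)/(t\,\epsilon(t)^{2\beta})=\infty$.
\end{enumerate}
\end{cor}

\section{Concluding remarks}

Persistent white measurement noise does not prevent exact parameter convergence
in bounded, linearly parameterized, control-affine systems. History stacks that
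are processed affinely in each entry yield almost sure convergence under PE,
for any causal feedback and without a model of the noise. With known bounds and
a positive delay, the optimal rate and the exact growth condition on the
Gramian are determined by the smoothness of the dynamics.

The results are asymptotic, the constants are not optimized, and no claim is
made about performance over short horizons. The recording windows shrink to
zero, so a sensor with a fixed sampling period is not covered. Colored noise
and process disturbances are also outside the analysis. The lower bounds are
worst-case statements, and particular systems can admit faster rates. Whether
instantaneous feedback forces a slower rate than delayed feedback remains open.

\end{document}
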